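\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rh}{\hat{\mathcal{R}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\gh}[1]{\widehat{\nabla V}_{#1}}
\newcommand{\Vh}{\widehat V_1}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Safe Reinforcement Learning with Biased Estimators:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

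\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) algorithms usually run on biased estimates of value functions and their gradients, so guarantees for safe RL need to tolerate such bias. Mestres et al.\ (2026) recently proved that robust safe gradient flow-based reinforcement learning (RSGF-RL) reaches approximate KKT points under biased estimates, even from an unsafe initial policy. Their proof combines Lagrangian duality, a sensitivity analysis of the policy update, and martingale limit theory. In this paper, we give a short and elementary proof of their theorem, with all of its constants. The update direction is a projection onto a ball, and both constraint violation and estimation error can be viewed as displacements of that ball. One consequence of the Cauchy--Schwarz inequality then replaces both the duality argument and the sensitivity analysis. The same proof allows a smaller penalty weight and gives a high-probability bound that holds at all iterations at once.
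\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) seeks a policy that performs well while keeping an expected safety cost below a threshold~\citep{altman,achiam}. On physical systems, one also wants the intermediate policies to respect this threshold, because training may be stopped at any time.

Several optimization methods have this anytime property when function values are known exactly. They include the moving balls method~\citep{auslender}, the safe gradient flow~\citep{allibhoy}, and safe sequential quadratically constrained programming~\citep{wang}, as well as variants with bounded gradient errors~\citep{chen,sharifi}. In RL, however, the value of the constraint is itself estimated, and the iterates can leave the feasible set.

The \emph{robust safe gradient flow-based reinforcement learning} (RSGF-RL) algorithm of \citet{anytime,offpolicy} was designed for this setting. \citet{source} extended its analysis to biased estimators. Their main convergence theorem~\citep[Proposition~3]{source} bounds the stationarity residual, in expectation and almost surely, in terms of the bias and the number of rollouts. The only proof we know is the original one~\citep[Appendix~F]{source}, which has three technical components:

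\begin{enumerate}
\item \textbf{Duality.} Descent at unsafe iterates is derived from the KKT conditions of the subproblem that defines the update. This takes Slater's condition, a Lagrangian bound on the multiplier, an identity from~\citet{offpolicy}, and a split into safe and unsafe cases.
\item \textbf{Sensitivity analysis.} A separate argument compares the exact and estimated updates. It perturbs three parameters of a projection in turn, using a different property of projections for each.
\item \textbf{Martingale limit theory.} The almost-sure bound uses two reweighted martingales, a summability estimate for the weights, the $L^2$ convergence theorem, and Kronecker's lemma.
\end{enumerate}

In this paper, we prove the same theorem by a shorter route. Our contributions are the following.

\begin{enumerate}
\item First, we replace the first two components by a single inequality for projections onto two balls (Lemma~\ref{lem:balls}). Comparing the exact ball with an enlargement that contains the origin gives descent. Comparing it with the estimated ball gives the error bound.
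\item Second, we finish the proof without cases or limit theorems. We apply the usual quadratic upper bound to one smooth function per iteration, and we obtain the almost-sure statement from one exponential supermartingale.
\item Third, the argument gives somewhat more than the original statement. The required penalty weight is of order $1/\rho$ instead of $1/\rho^2$, where $\rho$ is the feasibility margin, and the almost-sure bound has a finite-time version. Section~\ref{sec:discussion} describes these gains and identifies the steps that we keep from earlier work.
\end{enumerate}

\section{Background}

\subsection{Safe Reinforcement Learning}

We use the setting and notation of~\citet{source}. A policy $\pi_\theta$, with $\theta\in\R^d$, generates a finite trajectory $(s,a)$ of a Markov decision process. Given trajectory costs $g_0$ and $g_1$, the problem is
\begin{equation}\label{eq:problem}
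\min_{\theta\in\R^d}\ V_0(\theta)=\E[g_0(s,a)]
\qquad\text{s.t.}\quad V_1(\theta)=\E[g_1(s,a)]\le0,
\end{equation}
where $V_0,V_1$ are continuously differentiable.

At iteration $t$, the algorithm collects $N$ rollouts of $\pi_{\theta_t}$ and forms estimates $\Vh,\gh0,\gh1$ of $V_1,\nabla V_0,\nabla V_1$ at $\theta_t$. Let $\Fc_t$ be the history before these rollouts, and let $\E_t=\E[\,\cdot\mid\Fc_t]$. Conditionally on $\Fc_t$, each estimate is the average of $N$ independent samples, and:
\begin{itemize}
\item each sample in $\Vh$ has absolute value at most $B_1$ and bias at most $\zeta_1$;
\item each coordinate of each sample in $\gh j$ has absolute value at most $\tilde B_j$ and bias at most $\tilde\zeta_j$.
\end{itemize}
The three estimates may depend on one another. We denote their errors by $e_V=\Vh-V_1$ and $e_j=\gh j-\nabla V_j$, $j\in\{0,1\}$.

\subsection{Robust Safe Gradient Flow}

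Fix $\alpha,\beta>0$. The robust safe gradient flow direction at $\theta$ is
\begin{equation}\label{eq:R}
\Rc(\theta)=\argmin_{\xi\in\R^d}\ \tfrac12\norm{\xi+\nabla V_0(\theta)}^2
\quad\text{s.t.}\quad
\alpha V_1(\theta)+\nabla V_1(\theta)^\top\xi+\tfrac\beta2\norm{\xi}^2\le0 .
\end{equation}
Replacing $V_1,\nabla V_0,\nabla V_1$ by their estimates gives the \emph{estimated subproblem}, whose solution is $\Rh(\theta)$. When that subproblem is infeasible, $\Rh(\theta)$ is defined to be $-\gh1(\theta)/\beta$. From a given $\theta_0$ and with deterministic stepsizes $h_t$, RSGF-RL iterates
\begin{equation}\label{eq:iteration}
\theta_{t+1}=\theta_t+h_t\Rh(\theta_t).
\end{equation}

As in the moving balls method~\citep{auslender}, the feasible set of~\eqref{eq:R} is a ball. Indeed, its constraint can be rewritten as $\norm{\xi-z}^2\le D$, where
\[
z=-\nabla V_1/\beta,\qquad D=\norm{z}^2-2\alpha V_1/\beta .
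\]
Define $\hat z$ and $\hat D$ in the same way from the estimates. Write $\pos{x}=\max\{x,0\}$, and let $\B(z,r)$ be the closed ball with center $z$ and radius $r$. Whenever $D\ge0$,
\begin{equation}\label{eq:projection}
\begin{aligned}
&\Rc\ \text{ is the projection of }-\nabla V_0\text{ onto }\B(z,r), &&r=D^{1/2},\\
&\Rh\ \text{ is the projection of }-\gh0\text{ onto }\B(\hat z,\hat r), &&\hat r=\pos{\hat D}^{1/2}.
\end{aligned}
\end{equation}
The second line includes infeasible estimated subproblems, for which $\hat r=0$ and $\Rh=\hat z$.

\section{Convergence and Safety of RSGF-RL}

The following is the convergence theorem of~\citet{source}, stated for a wider range of penalty weights.

\begin{proposition}\longthmtitle{Convergence}\label{prop:conv}
Assume that:
\begin{enumerate}[label=(\roman*)]
\item almost surely, all iterates of~\eqref{eq:iteration} lie in a compact convex set $\Theta\subset\R^d$;
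\item $\nabla V_j$ is $L_j$-Lipschitz on $\Theta$ for $j\in\{0,1\}$;
\item \eqref{eq:R} is feasible throughout $\Theta$, with margin $\rho:=\min_\Theta\sqrt{D}>0$.
\end{enumerate}
Set $G_j:=\max_\Theta\norm{\nabla V_j}$ and
\begin{gather*}
\kappa_\star:=\frac{\pos{G_0+G_1/\beta-\rho}}{\beta\rho},\qquad
c_1:=\frac1\beta+\frac{\sqrt d\,\tilde B_1+G_1}{\beta^2\rho},\qquad
c_V:=\frac{2\alpha}{\beta\rho},\\
\varepsilon_N^2:=3\Big[d\big(\tilde\zeta_0^2+\tfrac{\tilde B_0^2}{N}\big)
+c_1^2\,d\big(\tilde\zeta_1^2+\tfrac{\tilde B_1^2}{N}\big)
+c_V^2\big(\zeta_1^2+\tfrac{B_1^2}{N}\big)\Big].
\end{gather*}
For any $\kappa\ge\kappa_\star$, put $\Phi_\kappa:=V_0+\kappa\pos{V_1}$, $G_\Phi:=G_0+\kappa G_1$, $L_\Phi:=L_0+\kappa L_1$, $\Delta_0:=\Phi_\kappa(\theta_0)-\min_\Theta V_0$, and $H_K:=\sum_{t<K}h_t$. If $0<h_t\le\min\{1/\alpha,1/(2L_\Phi)\}$ for all $t$, then:
\begin{enumerate}[label=(\alph*)]
\item \emph{(Bound in expectation)} For all $K\ge1$,
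\begin{equation}\label{eq:main}
\frac1{H_K}\sum_{t<K}h_t\,\E\norm{\Rc(\theta_t)}^2
\le\frac{2\Delta_0}{H_K}+2G_\Phi\varepsilon_N+\frac{2L_\Phi\varepsilon_N^2}{H_K}\sum_{t<K}h_t^2 .
\end{equation}
When $h_t\equiv h$, this gives
\begin{equation}\label{eq:constant}
\min_{t<K}\E\norm{\Rc(\theta_t)}^2\le\frac1K\sum_{t<K}\E\norm{\Rc(\theta_t)}^2
\le\frac{2\Delta_0}{hK}+2G_\Phi\varepsilon_N+\varepsilon_N^2 .
\end{equation}
\item \emph{(Almost-sure bound)} If $H_K\to\infty$, then with probability one
\begin{equation}\label{eq:as}
\liminf_{t\to\infty}\norm{\Rc(\theta_t)}^2
\le\limsup_{K\to\infty}\frac1{H_K}\sum_{t<K}h_t\norm{\Rc(\theta_t)}^2
\le2G_\Phi\varepsilon_N+\varepsilon_N^2 .
\end{equation}
\end{enumerate}
\end{proposition}

The original statement asks for $\kappa\ge\bar u:=(G_0+G_1/\beta)^2/(\beta\rho^2)$ and is otherwise the same. Applying $\pos{x-1}\le x^2/4$ to $x=(G_0+G_1/\beta)/\rho$ shows that $\kappa_\star\le\bar u/4$, so Proposition~\ref{prop:conv} contains it.

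The proof is in Appendix~\ref{app:conv}, and its idea is as follows. A parameter is safe exactly when the ball $\B(z,r)$ contains the origin. In that case, the standard inequality for projections gives $\nabla V_0^\top\Rc\le-\norm{\Rc}^2$. At an unsafe parameter, the ball misses the origin by at most $\alpha V_1/(\beta\rho)$, so it is a displaced copy of a ball that contains the origin. Errors in the constraint estimates also displace the ball. It therefore suffices to understand, once, how a projection reacts when its ball is displaced.

The other guarantee that \citet[Proposition~2]{source} give for RSGF-RL concerns safety during training.

\begin{proposition}\longthmtitle{Probabilistic safety}\label{prop:safety}
Let $\nabla V_1$ be $L_1$-Lipschitz, let $0<h_t\le h_{\max}<\min\{1/\alpha,\beta/L_1\}$, and assume that the estimated subproblem is almost surely feasible at $\theta_0,\dots,\theta_{K-1}$. Given $\epsilon>0$ and $\bar\delta\in(0,1)$, take
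\begin{equation}\label{eq:N}
N\ge\frac{2}{\epsilon^2}\max\big\{B_1^2\log(4/\bar\delta),\ d\tilde B_1^2\log(4d/\bar\delta)\big\},
\end{equation}
and set
\[
\Pi_t:=\prod_{k<t}(1-\alpha h_k),\qquad
\bar c:=\zeta_1+\epsilon+\frac{(\sqrt d\,\tilde\zeta_1+\epsilon)^2}{2\alpha(\beta-L_1h_{\max})}.
\]
Then, outside an event of probability at most $K\bar\delta$,
\begin{equation}\label{eq:safety}
V_1(\theta_t)\le\Pi_tV_1(\theta_0)+(1-\Pi_t)\bar c\le\Pi_t\pos{V_1(\theta_0)}+\bar c
\qquad\text{for all }0\le t\le K.
\end{equation}
\end{proposition}

The original proof of this result is already elementary, and we have no new idea to add to it. Appendix~\ref{app:safety} gives it in condensed form, so that both guarantees are proved here.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to earlier arguments}

We keep the outer structure of the proof of~\citet{source}, which is to telescope a decrease inequality for $\Phi_\kappa$. We also keep their ball description~\eqref{eq:projection}, their estimate of $|\hat r-r|$, and their bias--variance computation, which together determine the constants in the statement. All of these are proved again here. The use of such penalty functions to measure progress is classical~\citep{han}, and appears for the continuous-time flow in~\citet[Proposition~IV.5]{offpolicy}.

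The simplification lies in how the decrease inequality is obtained. At safe points, descent without multipliers is standard; see, e.g., the proof of Proposition~1 in~\citet{chen}. We extend it to unsafe points with the same inequality that controls the estimation error. Comparing the normals of two nearby convex sets is familiar from the sweeping process of~\citet{moreau}, and we do not claim Lemma~\ref{lem:balls} as a new fact of convex geometry. For general convex sets, the error in this comparison involves the sum of the lengths of the two normals. For balls, it involves only the length of their difference, which is why it yields a Lipschitz bound. Our proof thus relies on~\eqref{eq:problem} having one constraint, as does the original. The supermartingale in the last step is the classical one for sums of bounded nonnegative variables~\citep{freedman}.

\subsection{Sharper bounds}

Three improvements come out of the proof. The choice $\kappa=\kappa_\star$ permits stepsizes of order $\rho$, instead of $\rho^2$, as $\rho\to0$ with the other constants fixed. By~\eqref{eq:moments}, the leading factor $3$ in $\varepsilon_N^2$ can be lowered to $2$. Finally,~\eqref{eq:uniform} bounds the averaged residual with high probability for all $K$ simultaneously, so it remains valid if training is stopped at a data-dependent time.

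\section{Conclusions}

We have given a short proof of the convergence theorem of~\citet{source} for RSGF-RL with biased estimators. Treating constraint violation and estimation error as displacements of one ball removes the need for duality and for a separate sensitivity analysis. A natural next step is to look for an equally short argument with several constraints, where the ball becomes an intersection of balls.

\begin{thebibliography}{99}

\bibitem[Achiam et~al.(2017)]{achiam}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel.
Constrained policy optimization.
In \emph{International Conference on Machine Learning}, pages 22--31, 2017.

\bibitem[Allibhoy and Cort\'es(2024)]{allibhoy}
A.~Allibhoy and J.~Cort\'es.
Control-barrier-function-based design of gradient flows for constrained nonlinear programming.
\emph{IEEE Transactions on Automatic Control}, 69(6):3499--3514, 2024.

\bibitem[Altman(1999)]{altman}
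E.~Altman.
\emph{Constrained Markov Decision Processes}. CRC Press, 1999.

\bibitem[Auslender et~al.(2010)]{auslender}
A.~Auslender, R.~Shefi, and M.~Teboulle.
A moving balls approximation method for a class of smooth constrained minimization problems.
\emph{SIAM Journal on Optimization}, 20(6):3232--3259, 2010.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, P.~Mestres, E.~Dall'Anese, and J.~Cort\'es.
Safe policy optimization via control barrier function-based safety filters.
arXiv:2604.01392, 2026.

\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.

\bibitem[Han(1977)]{han}
S.-P. Han.
A globally convergent method for nonlinear programming.
\emph{Journal of Optimization Theory and Applications}, 22:297--309, 1977.

\bibitem[Hoeffding(1963)]{hoeffding}
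W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Mestres et~al.(2025a)]{anytime}
P.~Mestres, A.~Marzabal, and J.~Cort\'es.
Anytime safe reinforcement learning.
In \emph{Learning for Dynamics and Control Conference}, PMLR 283, pages 221--232, 2025a.

\bibitem[Mestres et~al.(2025b)]{offpolicy}
P.~Mestres, A.~Marzabal, and J.~Cort\'es.
Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow.
arXiv:2510.01492, 2025b.

\bibitem[Mestres et~al.(2026)]{source}
P.~Mestres, V.~Gabbita, J.~H.~K. Siu, S.~A. Esteban, H.~Serneke, J.~W. Burdick, and A.~D. Ames.
Towards probabilistically safe reinforcement learning: Theory and deployment on humanoid and aerial robots.
arXiv:2611.19616, 2026.

\bibitem[Moreau(1977)]{moreau}
J.~J. Moreau.
Evolution problem associated with a moving convex set in a Hilbert space.
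\emph{Journal of Differential Equations}, 26(3):347--374, 1977.

\bibitem[Sharifi et~al.(2026)]{sharifi}
S.~Sharifi, J.~Wang, and M.~Fazlyab.
Anytime-feasible gradient descent for constrained optimization under gradient uncertainty.
arXiv:2609.23848, 2026.

\bibitem[Ville(1939)]{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang and Fazlyab(2025)]{wang}
J.~Wang and M.~Fazlyab.
Anytime-feasible first-order optimization via safe sequential QCQP.
arXiv:2511.19675, 2025.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

We use two textbook facts. First, if $\nabla f$ is $L$-Lipschitz on the segment from $x$ to $x+\xi$, then
\begin{equation}\label{eq:taylor}
f(x+\xi)\le f(x)+\nabla f(x)^\top\xi+\tfrac L2\norm{\xi}^2 .
\end{equation}
The second is the inequality of~\citet{ville}: a nonnegative supermartingale with $Z_0=1$ satisfies $\Prob(\sup_KZ_K>1/\delta)\le\delta$ for every $\delta\in(0,1)$. It is Markov's inequality for the process stopped when it first exceeds $1/\delta$.

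\begin{lemma}\longthmtitle{Projections onto two balls}\label{lem:balls}
Let $x$ and $x'$ be the projections of $y$ and $y'$ onto $\B(z,r)$ and $\B(z',r')$, respectively, where $r,r'\ge0$. Put $\nu=y-x$, $\nu'=y'-x'$, and $\ell=\norm{z-z'}+|r-r'|$. Then
\begin{equation}\label{eq:monotone}
(\nu-\nu')^\top(x-x')\ge-\ell\,\norm{\nu-\nu'},
\end{equation}
and consequently
\begin{equation}\label{eq:pythagoras}
\norm{x-x'}^2\le\norm{y-y'}^2+\ell^2 .
\end{equation}
\end{lemma}

\begin{proof}
Either $\nu=0$ or $x-z=r\nu/\norm{\nu}$, so $\nu^\top(x-z)=r\norm{\nu}$. By Cauchy--Schwarz, $\nu^\top(x'-z')\le r'\norm{\nu}$. Subtracting gives
\[
\nu^\top(x-x')\ge\nu^\top(z-z')+(r-r')\norm{\nu}.
\]
Add the same inequality with primed and unprimed quantities exchanged:
\[
(\nu-\nu')^\top(x-x')\ge(\nu-\nu')^\top(z-z')+(r-r')(\norm{\nu}-\norm{\nu'})\ge-\ell\,\norm{\nu-\nu'}.
\]
Since $y-y'=(x-x')+(\nu-\nu')$, it follows that
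\[
\norm{y-y'}^2\ge\norm{x-x'}^2-2\ell\norm{\nu-\nu'}+\norm{\nu-\nu'}^2\ge\norm{x-x'}^2-\ell^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Functions written without an argument are evaluated at $\theta_t$, and $E_t:=\norm{\Rh-\Rc}$. We apply Lemma~\ref{lem:balls} twice. Both times, the first ball is $\B(z,r)$ from~\eqref{eq:projection}, with $r\ge\rho$, $y=-\nabla V_0$, and $x=\Rc$.

\smallskip\noindent\emph{Step 1 (comparison with a ball containing the origin).}
Take $z'=z$, $r'=\max\{r,\norm z\}$, and $y'=0$. Then $x'=\nu'=0$, and~\eqref{eq:monotone} becomes $(\nabla V_0+\Rc)^\top\Rc\le\ell\norm{\nu}$. Here
\[
\norm{\nu}=\pos{\norm{y-z}-r}\le\beta\rho\,\kappa_\star,
\qquad
\ell=\pos{\norm z-r}\le\frac{\alpha\pos{V_1}}{\beta\rho},
\]
because $\norm{y-z}\le G_0+G_1/\beta$ and $2r(\norm z-r)\le\norm z^2-r^2=2\alpha V_1/\beta$. This gives the first of the following inequalities, and the constraint in~\eqref{eq:R} gives the second:
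\begin{equation}\label{eq:slopes}
\nabla V_0^\top\Rc\le-\norm{\Rc}^2+\alpha\kappa\pos{V_1},
\qquad
\nabla V_1^\top\Rc\le-\alpha V_1 .
\end{equation}

\smallskip\noindent\emph{Step 2 (comparison with the estimated ball).}
Take $z'=\hat z$, $r'=\hat r$, and $y'=-\gh0$, so that $x'=\Rh$. We have $\norm{\hat z-z}=\norm{e_1}/\beta$ and, since $\norm{\gh1}+\norm{\nabla V_1}\le\sqrt d\,\tilde B_1+G_1$,
\[
\rho\,|\hat r-r|\le|\hat r^2-r^2|\le|\hat D-D|
\le\frac{\sqrt d\,\tilde B_1+G_1}{\beta^2}\norm{e_1}+\frac{2\alpha}{\beta}|e_V| .
\]
Thus $\ell\le c_1\norm{e_1}+c_V|e_V|$, and~\eqref{eq:pythagoras} yields
\begin{equation}\label{eq:error}
E_t^2\le\norm{e_0}^2+2c_1^2\norm{e_1}^2+2c_V^2e_V^2 .
\end{equation}
In each coordinate, the mean squared error is the squared bias plus the variance. Hence $\E_t\norm{e_j}^2\le d(\tilde\zeta_j^2+\tilde B_j^2/N)$ and $\E_t[e_V^2]\le\zeta_1^2+B_1^2/N$, so that
\begin{equation}\label{eq:moments}
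(\E_t[E_t])^2\le\E_t[E_t^2]\le\tfrac23\varepsilon_N^2\le\varepsilon_N^2 .
\end{equation}

\smallskip\noindent\emph{Step 3 (bound in expectation).}
The function $\Phi_\kappa$ is the maximum of the smooth functions $V_0$ and $V_0+\kappa V_1$. Let $W$ be one that attains this maximum at $\theta_{t+1}$. For either choice,~\eqref{eq:slopes} gives $\nabla W^\top\Rc\le-\norm{\Rc}^2+\alpha(\Phi_\kappa-W)$. By~\eqref{eq:taylor} on the convex set $\Theta$,
\begin{align*}
\Phi_\kappa(\theta_{t+1})=W(\theta_{t+1})
&\le W+h_t\nabla W^\top\Rh+\tfrac12L_\Phi h_t^2\norm{\Rh}^2\\
&\le W+\alpha h_t(\Phi_\kappa-W)-h_t\norm{\Rc}^2+h_tG_\Phi E_t+L_\Phi h_t^2\big(\norm{\Rc}^2+E_t^2\big)\\
&\le\Phi_\kappa-\tfrac12h_t\norm{\Rc}^2+\tfrac12h_tX_t,
\end{align*}
where $X_t:=2G_\Phi E_t+2L_\Phi h_tE_t^2$. The last line uses $W\le\Phi_\kappa$, $\alpha h_t\le1$, and $L_\Phi h_t\le1/2$. Summing over $t$ and using $\Phi_\kappa(\theta_K)\ge\min_\Theta V_0$, we obtain, almost surely for all $K$,
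\begin{equation}\label{eq:sum}
\sum_{t<K}h_t\norm{\Rc(\theta_t)}^2\le2\Delta_0+\sum_{t<K}h_tX_t .
\end{equation}
By~\eqref{eq:moments},
\[
\E_t[X_t]\le2G_\Phi\varepsilon_N+2L_\Phi h_t\varepsilon_N^2\le2G_\Phi\varepsilon_N+\varepsilon_N^2=:\omega .
\]
Taking expectations in~\eqref{eq:sum} proves~\eqref{eq:main} and~\eqref{eq:constant}.

\smallskip\noindent\emph{Step 4 (almost-sure bound).}
The estimates are bounded, $\Theta$ is compact, and $h_t\le1/\alpha$. By~\eqref{eq:error}, there is therefore a deterministic $C>0$ with $0\le h_tX_t\le C$ for all $t$. Fix $\lambda\in(0,1]$. Since $e^u\le1+u+u^2\le1+(1+\lambda)u$ for $u\in[0,\lambda]$,
\[
\E_t\big[e^{\lambda h_tX_t/C}\big]\le1+(1+\lambda)\lambda h_t\omega/C\le e^{(1+\lambda)\lambda h_t\omega/C}.
\]
Thus $Z_K=\exp\big(\frac\lambda C\sum_{t<K}h_t(X_t-(1+\lambda)\omega)\big)$ is a supermartingale with $Z_0=1$. Ville's inequality and~\eqref{eq:sum} show that, with probability at least $1-\delta$,
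\begin{equation}\label{eq:uniform}
\frac1{H_K}\sum_{t<K}h_t\norm{\Rc(\theta_t)}^2
\le(1+\lambda)\omega+\frac{2\Delta_0+(C/\lambda)\log(1/\delta)}{H_K}
\qquad\text{for all }K\ge1 .
\end{equation}
If $H_K\to\infty$, then, since $\delta$ is arbitrary, the upper limit of the left side is almost surely at most $(1+\lambda)\omega$. Taking $\lambda=1,\frac12,\frac13,\dots$ proves the second inequality in~\eqref{eq:as}. The first holds for every nonnegative sequence, because any finite number of terms has vanishing weight as $H_K\to\infty$.
\end{proof}

\begin{remark}\longthmtitle{Approximate KKT points}
The interpretation of~\eqref{eq:as} in terms of KKT points can be read off the same picture. For $\theta\in\Theta$, let $\nu=-\nabla V_0-\Rc$ and $\mu=\norm{\nu}/(\beta r)\in[0,\kappa_\star]$. Then $\nu=\mu\beta(\Rc-z)=\mu(\beta\Rc+\nabla V_1)$, and the constraint in~\eqref{eq:R} is active if $\mu>0$. Therefore
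\[
\norm{\nabla V_0+\mu\nabla V_1}\le(1+\beta\kappa_\star)\norm{\Rc},\qquad
\alpha V_1\le G_1\norm{\Rc},\qquad
\alpha\mu|V_1|\le\kappa_\star\big(G_1\norm{\Rc}+\tfrac\beta2\norm{\Rc}^2\big).
\]
By~\eqref{eq:pythagoras}, $\Rc$ is continuous on $\Theta$. So if $H_K\to\infty$, the iterates almost surely have a limit point at which these bounds hold with $\norm{\Rc}^2\le\omega$.
\end{remark}

\section{Proof of Proposition~\ref{prop:safety}}\label{app:safety}

The argument is that of~\citet[Appendices~D and~E]{source}. It uses the inequality of~\citet{hoeffding}: an average of $N$ independent variables in $[-B,B]$ differs from its mean by more than $\tau>0$ with probability at most $2e^{-N\tau^2/(2B^2)}$.

\begin{proof}
Conditionally on $\Fc_t$, apply Hoeffding's inequality to $\Vh$ with $\tau=\epsilon$, and to each coordinate of $\gh1$ with $\tau=\epsilon/\sqrt d$. By~\eqref{eq:N}, these $d+1$ failure probabilities sum to at most $\bar\delta$. So, with probability at least $1-K\bar\delta$, we have $|e_V|\le\zeta_1+\epsilon$ and $\norm{e_1}\le\sqrt d\,\tilde\zeta_1+\epsilon$ at every iteration $t<K$.

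Let $b=\beta-L_1h_{\max}>0$. On this event,~\eqref{eq:taylor} and the constraint of the estimated subproblem give
\begin{align*}
V_1(\theta_{t+1})-(1-\alpha h_t)V_1(\theta_t)
&\le h_t\big(-\alpha e_V-e_1^\top\Rh-\tfrac b2\norm{\Rh}^2\big)\\
&\le h_t\big(\alpha|e_V|+\norm{e_1}^2/(2b)\big)\le\alpha h_t\bar c .
\end{align*}
Hence $V_1(\theta_{t+1})-\bar c\le(1-\alpha h_t)(V_1(\theta_t)-\bar c)$. Since $0<1-\alpha h_t<1$, induction gives~\eqref{eq:safety}.
\end{proof}

\end{document}
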